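# Nearly Linear Time Algorithms for Least-Squares Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the cost of computing the least-squares temporal difference (LSTD) estimator from $n$ steps of trajectory data with $d$ features. Forming its linear system takes $O(nd^2)$ time, or $O(nd^{\omega-1})$ with fast matrix multiplication. Known iterative methods avoid this cost, but depend polynomially on the effective horizon or on a condition number. We compute LSTD($\lambda$) to relative accuracy $\epsilon$ in time $\tilde O\big((nd+d^\omega)\log(1/\epsilon)\big)$, for every discount factor $\gamma\in[0,1]$, every $\lambda\in[0,1]$ and arbitrarily conditioned features. This matches the running time of ordinary least squares, which is the case $\gamma=0$. For $\lambda=0$ we also obtain input-sparsity time. A second version of the algorithm inverts no matrix and runs in time $\tilde O\big(d(n+\sqrt{d\kappa})\log(1/\epsilon)\big)$, where $\kappa$ is at most the horizon times the conditioning of the features. This improves on the $O\big(d(n+\kappa)\log(1/\epsilon)\big)$ bound for variance-reduced TD. Both results rest on writing the skew part of the LSTD matrix as the area of a polygon and splitting that area recursively across time scales.

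## 1 Introduction

The subject of this paper is the linear system

$$
A\theta=b,\qquad A=\sum_t z_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad b=\sum_t r_tz_t. \tag{1}
$$

Here $\phi_t\in\mathbb R^d$ and $r_t$ are the features and rewards observed over $n$ time steps, and $z_t=\phi_t+\gamma\lambda z_{t-1}$ is the eligibility trace. The solution $\theta^*$ is the LSTD($\lambda$) estimator [7, 6], the empirical fixed point of temporal difference (TD) learning [33, 34]. It is a basic tool for policy evaluation and policy iteration [21].

The main drawback of LSTD is its cost. TD learning spends $O(d)$ operations per sample, whereas forming $A$ takes $O(d^2)$. For least-squares regression, randomized preconditioning removed the same obstacle and gave a running time of $\tilde O(nd+d^\omega)$ at any conditioning [31, 10, 11]. Those methods need a symmetric matrix. The matrix $A$ is not symmetric, and its skew part can exceed its symmetric part by a factor of order $\sqrt H$, where $H=1/(1-\gamma)$ is the effective horizon.

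Existing high-accuracy methods that do not form $A$ pay for this asymmetry. Fitted value iteration and LSPE [26] solve $\tilde O(H)$ regression problems. Variance-reduced methods [14, 25] take a number of steps at least linear in a condition number $\kappa$, which grows with both $H$ and the conditioning of the features. To our knowledge, it has remained open whether LSTD can be computed as fast as least squares.

We show that it can. Our results are as follows.

1. We give a procedure, Recursive Area Split (Algorithm 1), that reduces (1) to a hierarchy of simpler systems. Level $j$ is used about $2^j$ times, and its skew part involves only about $n/2^j$ time steps (Theorem 1).
2. We solve (1) in time $\tilde O\big((nd+d^\omega)\log(1/\epsilon)\big)$, with no dependence on $\gamma$, $\lambda$ or conditioning. For $n\ge d^{\omega-1}$ this is the input size up to logarithmic factors. For $\lambda=0$ the time is nearly linear in the number of nonzero feature entries, plus a polynomial in $d$ (Theorem 2).
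3. Using only $O(d)$-time vector operations, we solve (1) in time $\tilde O\big(d(n+\sqrt{d\kappa})\log(1/\epsilon)\big)$ (Theorem 3). This extends the least-squares bound of Agarwal et al. [2] to LSTD.

| Method | Time, up to logarithmic factors |
|---|---|
| Forming and inverting $A$ [7, 6] | $nd^{\omega-1}$ |
| LSPE [26] with fast regression | $Hnd+d^\omega$ |
| TD-SVRG [25] ($\lambda=0$) | $nd+d\kappa$ |
| **Theorem 2** | $nd+d^\omega$ |
| **Theorem 2** ($\lambda=0$) | $n+\mathrm{nnz}(\Phi)+d^{(\omega+3)/2}$ |
| **Theorem 3** | $nd+d\sqrt{d\kappa}$ |
| Least squares ($\gamma=0$) [10, 11, 2] | $nd+d^\omega$ and $nd+d\sqrt{d\kappa}$ |

## 2 Preliminaries

The data consist of one or more episodes of total length $n$. In an episode $\phi_1,\dots,\phi_L$ we set $z_0=0$ and $\phi_{L+1}=0$, and the sums in (1) run over all steps of all episodes. For a single continuing trajectory this is the pathwise LSTD estimator of [21]. Corollary 1 covers the variant that keeps a nonzero final feature vector. We make no probabilistic assumption on the data, and our algorithms accept any right-hand side $b$.

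Let $\Phi\in\mathbb R^{n\times d}$ have rows $\phi_t^\top$, let $\mathrm{nnz}$ count nonzero entries, and let $\rho=\gamma\lambda$. The symmetric and skew parts of $A$ are

$$G=\tfrac12(A+A^\top),\qquad N=\tfrac12(A-A^\top).$$

For $S\succeq0$ we write $\|x\|_S^2=x^\top Sx$. We also write $u^{\otimes2}=uu^\top$ and $u\wedge v=uv^\top-vu^\top$.

**Assumption 1.** $\gamma,\lambda\in[0,1]$, and $\Phi$ has full column rank.

**Definition 1.** Let $B$ have a positive definite symmetric part $S$, and let $x=B^{-1}c$. A vector $\hat x$ is an *$\epsilon$-solution* of $Bx=c$ if $\|\hat x-x\|_S\le\epsilon\|x\|_S$.

Fact 1 in Appendix A shows that $G\succ0$. It also shows that an $\epsilon$-solution $\hat\theta$ of (1) satisfies $\|\Phi(\hat\theta-\theta^*)\|\le6n\epsilon\|\Phi\theta^*\|$. Measuring the error in the predicted values therefore only changes $\log(1/\epsilon)$ to $O(\log(n/\epsilon))$.

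Running times count exact arithmetic operations. We fix any $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied, and hence inverted [9], in time $O(d^\omega)$. The accuracy $\epsilon$ and the failure probability $\zeta$ lie in $(0,1/2)$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\zeta$ and $\log(1/\epsilon)$, and also in $\kappa$ for bounds in which $\kappa$ appears.

## 3 Related Work

Many methods have been proposed to lower the cost of LSTD. They include incremental updates for sparse features [17], random projections and sketches [18, 28], low-rank truncation [16] and stochastic approximation over the stored data [30]. Projection and truncation change the estimator, and stochastic approximation depends polynomially on $1/\epsilon$. Du et al. [14] obtained linear convergence through a saddle-point formulation. Mustafin et al. [25] reduced the number of stochastic steps to $O((n+\kappa)\log(1/\epsilon))$. A separate literature studies the sample complexity of streaming TD methods, for example [23, 19].

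The symmetric part $G$ is known to be a weighted norm plus a Dirichlet form [27, 24]. For one-hot features, (1) is a directed Laplacian system, which has almost-linear-time solvers with no additive polynomial in $d$ [12]. Those solvers also measure error in the norm of the symmetric part. They depend on the graph structure of $A$, which general features destroy.

With one level, our algorithm is the Hermitian/skew-Hermitian splitting of Bai et al. [4], a form of Peaceman–Rachford iteration [29]. Wang and Li [35] applied this splitting recursively to quadratic minimax problems, choosing the preconditioner so that each subproblem is better conditioned than its parent. We use the same principle. Their recursion solves every subproblem accurately and loses a logarithmic factor per level. Ours makes exactly two calls per level, as in a multigrid W-cycle [8], and loses only a polylogarithmic factor overall. The analysis is an energy argument of the kind used for wave digital filters [15].

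Evaluating different summands at different rates is also the aim of sliding methods [20, 5]. The expansion of an area into dyadic triangles is classical and underlies Lévy's stochastic area [22].

## 4 Recursive Splitting of the Temporal Difference Matrix

### 4.1 The Skew Part as an Area

When $\gamma=0$ we have $N=0$, and any constant-factor approximation of $G$ is a good preconditioner. This fails for long horizons. Take $\lambda=0$ and a long trajectory $\phi_t=(\cos\alpha t,\sin\alpha t)$. Then $G\approx\frac n2(1-\gamma\cos\alpha)I$ and $\|N\|\approx\frac n2\gamma\sin\alpha$. At $\alpha=H^{-1/2}$, the skew part is larger by a factor of order $\sqrt H$.

In this example the features move slowly, so a small fraction of the time steps nearly determines $N$. The next two lemmas show that a large skew part always has this property.

**Definition 2.** A *polygon* is a cyclic sequence $p=(p_1,\dots,p_m)$ in $\mathbb R^d$, with $p_{m+1}=p_1$. Its area matrix, quadratic variation and size are

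$$
N(p)=\sum_t p_t\wedge p_{t+1},\qquad Q(p)=\sum_t(p_{t+1}-p_t)^{\otimes2},\qquad \mathrm{size}(p)=\sum_t\big(1+\mathrm{nnz}(p_t)\big).
$$

Within each episode, define $\psi_{L+1}=0$ and $\psi_t=\phi_t+\rho\psi_{t+1}$. Let $\sigma=\sqrt{(\gamma-\rho)/2}$. Concatenate the lists $(0,\sigma\psi_L,\dots,\sigma\psi_1)$ over all episodes, and append zero vectors until the length $m\le4n$ is a power of two. Call the resulting polygon $p^{(0)}$.

**Lemma 1.** *We have $N=N(p^{(0)})$ and*

$$
G=Q(p^{(0)})+\sum_{\text{episodes}}\Big[\rho\sum_{t=1}^L(\psi_t-\psi_{t+1})^{\otimes2}+(1-\rho)(1-\gamma)\sum_{t=1}^L\psi_t^{\otimes2}+\rho(1-\gamma)\psi_1^{\otimes2}\Big]. \tag{2}
$$

In particular, $Q(p^{(0)})\preceq G$. Moreover, $G=Y^\top Y$ for an explicit matrix $Y$ with $O(n)$ rows.

### 4.2 Coarsening the Trajectory

Obtain $p^{(j)}$ from $p^{(j-1)}$ by keeping either the even-indexed or the odd-indexed vertices, whichever have the smaller size. A polygon with one vertex is left unchanged. Write $N_j=N(p^{(j)})$ and $Q_j=Q(p^{(j)})$.

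**Lemma 2.** *For $j\ge1$ and all $x,y\in\mathbb R^d$,*

$$
|x^\top(N_{j-1}-N_j)y|\le\|x\|_{Q_{j-1}}\|y\|_{Q_{j-1}},\qquad Q_j\preceq2Q_{j-1}\preceq2^jG .
$$

*For $j\ge0$, a product $N_jx$ takes time $O\big(2^{-j}\,\mathrm{size}(p^{(0)})+d\big)$.*

Both lemmas are proved in Appendix A. The part of $N$ at time scale $2^j$ thus has norm $O(2^j)$ relative to $G$, and applying it costs $O(2^{-j})$ passes over the data. We need a method that applies each part a number of times proportional to its own norm.

### 4.3 Recursive Area Split

Fix a depth $J\ge1$ and write $A=\sum_{j=0}^JM_j$, where

$$
M_0=G,\qquad M_j=N_{j-1}-N_j\quad(1\le j<J),\qquad M_J=N_{J-1}.
$$

Levels $j-1$ and $j$ are coupled through a preconditioner $P_j$.

**Definition 3.** Let $D_j=2^{-j}\big(G+\sum_{l=0}^{j-1}2^lQ_l\big)$. Symmetric matrices $P_1,\dots,P_J$ are *admissible* if

$$D_j\preceq P_j\preceq6\cdot2^jG\quad(1\le j\le J),\qquad P_{j+1}\preceq8P_j\quad(1\le j<J).$$

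By Lemma 2,

$$
D_j\preceq2^{-j}\Big(1+\sum_{l<j}4^l\Big)G\preceq2^jG. \tag{3}
$$

Set $P_0=P_{J+1}=0$, and define the *local matrices* $B_j=M_j+P_j+P_{j+1}$ for $0\le j\le J$.

---

**Algorithm 1: Recursive Area Split (RAS)**

**Input:** a right-hand side $b$ and admissible $P_1,\dots,P_J$.

1. Set $T=400J^2$ and $\delta=2^{-J-3}/T$.
2. Initialize global vectors $w_1=\dots=w_J=-b$ and $w_{J+1}=0$.
3. Call Visit$(0,b)$ a total of $T$ times, and output the average of the recorded vectors.

**Procedure** Visit$(j,a)$:

1. Compute a $\delta$-solution $\hat x$ of $B_jx=a+w_{j+1}$. If $j=0$, record $\hat x$.
2. If $j<J$, set $a'=2P_{j+1}\hat x-w_{j+1}$ and call Visit$(j+1,a')$ twice in succession. Then set $w_{j+1}$ to the average of the two returned vectors.
3. If $j\ge1$, return $2P_j\hat x-a$.

---

**Theorem 1.** *For any admissible preconditioners, Algorithm 1 outputs a $\frac12$-solution of $A\theta=b$. It makes $400J^2\,2^j$ calls at level $j$.*

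The proof is in Appendix B. An $\epsilon$-solution follows from $\lceil\log_2(1/\epsilon)\rceil$ rounds of iterative refinement, in which each round runs RAS on the current residual and adds the output to the current estimate.

Every level except the last is as easy as a symmetric system.

**Lemma 3.** *Let $j<J$ and $P=P_{\max\{j,1\}}$. A $\delta$-solution of $B_jx=c$ can be computed from $O(\log(1/\delta))$ products with $B_j$ and the same number of $\frac1{44}$-solutions of systems in $P$. The same holds for $j=J$ if $|x^\top M_Jy|\le2\|x\|_{P_J}\|y\|_{P_J}$ for all $x,y$.*

## 5 Running Time Independent of Horizon and Conditioning

### 5.1 A Single Sketched Preconditioner

The simplest admissible choice is $P_j=2^jP$, where $P$ is a constant-factor approximation of $G$ obtained by sketching. We stop the recursion once the polygon is short enough for its area matrix to be formed explicitly, and solve the last level by inversion.

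**Theorem 2.** *Under Assumption 1, an $\epsilon$-solution of (1) can be computed with probability at least $1-\zeta$ in time*

$$
O\Big((nd+d^\omega)\big(\log^4(2d)\log(1/\epsilon)+\log(1/\zeta)\big)\Big).
$$

*If $\lambda=0$, the factor $nd+d^\omega$ can be replaced by $n+\mathrm{nnz}(\Phi)+d^{(\omega+3)/2}$.*

The proof is in Appendix C. With classical matrix multiplication, the two factors are $nd+d^3$ and $n+\mathrm{nnz}(\Phi)+d^3$. Since the case $\gamma=0$ is least squares, a polynomial improvement of the first bound would give a faster algorithm for dense regression.

### 5.2 Implications of Theorem 2

Ridge regularization is a special case of (1). Adding $d$ episodes of length one, with features $\sqrt\eta\,e_i$, adds $\eta I$ to $A$.

For $\lambda=0$, the discount may also vary with time. Suppose that each $\gamma_t\in[0,1]$ is a multiple of $2^{-k}$. The sequence $(\gamma_t)$ is then a convex combination of $k+1$ zero-one sequences, with weights $2^{-1},\dots,2^{-k},2^{-k}$. Each of these sequences cuts a copy of the data into undiscounted episodes. Scaling each copy by the square root of its weight gives an instance of (1) with the same matrix and $(k+1)n$ steps.

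Finally, on a continuing trajectory one may keep the last feature vector $v=\phi_{L+1}$ instead of setting it to zero. The matrix becomes $A'=A-uv^\top$ with $u=\gamma z_L$. Unlike $A$, this matrix can be singular, and its distance from singularity enters the running time logarithmically.

**Corollary 1.** *Suppose that $A'$ is invertible. Let $y=A^{-1}u$ and $\beta=\|v\|_{G^{-1}}\|y\|_G$, and let*

$$\chi\ge(1+2\beta)\Big(1+\frac{4\beta}{|1-v^\top y|}\Big).$$

*From $(\epsilon/\chi)$-solutions of $Ax=b$ and $Ay=u$, one can compute in time $O(d)$ a vector $\hat\theta$ with $\|\hat\theta-\theta'\|_G\le\epsilon\|\theta'\|_G$, where $\theta'=(A')^{-1}b$.*

## 6 Square-Root Dependence on $\kappa$ without Matrix Inversion

For large $d$, the term $d^\omega$ may dominate. In this section we assume that $\|\phi_t\|\le1$, that $\rho<1$, and that a bound $0<\mu\le\lambda_{\min}(G)$ is given. Define

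$$\kappa=\frac{n}{(1-\rho)\mu}.$$

For $\lambda=0$, this is the condition number in the bound for TD-SVRG [25]. By Fact 1, we always have $\kappa\ge d/2$. For $\gamma<1$ and every $\lambda$, the same fact lets us take

$$\kappa=\frac{H}{\lambda_{\min}(\Phi^\top\Phi/n)}.$$

The choice $P_j\approx2^jG$ is now too expensive, because it requires $2^j$ solves at the conditioning of $G$. We use $P_j\approx D_j+2^j\mu I$ instead. The trace of $D_j$ falls roughly as $2^{-j}$, while the ridge term grows as $2^j$. Their ratio therefore falls as $4^{-j}$. An accelerated solver gains a factor $2^{-j}$ from this, which offsets the $2^j$ calls.

**Theorem 3.** *Under the assumptions of this section, an $\epsilon$-solution of (1) can be computed with probability at least $1-\zeta$ in time*

$$\tilde O\Big(d\big(n+\sqrt{d\kappa}\big)\log(1/\epsilon)\Big),$$

*using only scalar operations and $O(d)$-time vector operations.*

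The proof is in Appendix D. Up to logarithmic factors, this bound is never worse than $d(n+\kappa)$. It is nearly linear in the input size whenever $\kappa\le n^2/d$, whereas the earlier bound requires $\kappa\le n$.

## 7 Conclusion

On trajectory data, LSTD($\lambda$) admits the same running times as sketched and accelerated least squares, up to logarithmic factors. In particular, once $n\ge d^{\omega-1}$, it can be computed to high accuracy with $\tilde O(d)$ operations per sample at any horizon.

Our algorithms make several passes over stored data. We have not optimized constants or analyzed rounding errors. The argument uses the fact that transitions link into trajectories, so it does not cover unrelated transition pairs or off-policy importance weights. It also remains open whether the additive term for sparse features can be lowered to $d^\omega$.

## Appendix A: Basic Properties and Known Tools

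### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** The loop of every episode begins and ends at $0$, and the padding contributes nothing. It therefore suffices to treat one episode.

We have $z_t=\sum_{s\le t}\rho^{t-s}\phi_s$ and $\psi_s=\sum_{t\ge s}\rho^{t-s}\phi_t$. Exchanging the order of summation in (1) gives

$$
A=\sum_{t=1}^L\phi_t(\psi_t-\gamma\psi_{t+1})^\top=\sum_{t=1}^L(\psi_t-\rho\psi_{t+1})(\psi_t-\gamma\psi_{t+1})^\top. \tag{4}
$$

The skew part of (4) is $\frac{\gamma-\rho}2\sum_t\psi_{t+1}\wedge\psi_t=N(p^{(0)})$.

Let $c=(\gamma+\rho)/2$. The symmetric part of the $t$-th summand is

$$c(\psi_t-\psi_{t+1})^{\otimes2}+(1-c)\psi_t^{\otimes2}+(\rho\gamma-c)\psi_{t+1}^{\otimes2}.$$

Summing and using $\psi_{L+1}=0$,

$$
G=c\sum_{t=1}^L(\psi_t-\psi_{t+1})^{\otimes2}+(1-\rho)(1-\gamma)\sum_{t=1}^L\psi_t^{\otimes2}+(c-\rho\gamma)\psi_1^{\otimes2}. \tag{5}
$$

Subtracting $Q(p^{(0)})=\frac{\gamma-\rho}2\big[\sum_t(\psi_t-\psi_{t+1})^{\otimes2}+\psi_1^{\otimes2}\big]$ gives (2). ∎

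**Proof of Lemma 2.** If $p^{(j-1)}$ has one vertex, then $N_{j-1}$, $N_j$, $Q_{j-1}$ and $Q_j$ all vanish. Otherwise, each deleted vertex $q$ lies between two kept vertices $q_-$ and $q_+$. Put $u=q-q_-$ and $v=q_+-q$. Then

$$q_-\wedge q+q\wedge q_+-q_-\wedge q_+=u\wedge v.$$

Summing over the deleted vertices,

$$
N_{j-1}-N_j=\sum u\wedge v,\qquad Q_{j-1}=\sum(u^{\otimes2}+v^{\otimes2}),\qquad Q_j=\sum(u+v)^{\otimes2}.
$$

The first claim is the Cauchy–Schwarz inequality applied to $\sum[(u^\top x)(v^\top y)-(v^\top x)(u^\top y)]$. The second follows from $(u+v)^{\otimes2}\preceq2(u^{\otimes2}+v^{\otimes2})$ and $Q_0\preceq G$.

Finally, $N(p)x=\sum_tp_t(p_{t+1}^\top x-p_{t-1}^\top x)$ takes time $O(\mathrm{size}(p)+d)$. Each coarsening at least halves the size until one vertex remains, after which $N_j=0$. ∎

**Proof of Lemma 3.** We first check that

$$
x^\top B_jx\ge\|x\|_P^2,\qquad |x^\top B_jy|\le11\|x\|_P\|y\|_P. \tag{6}
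$$

The first inequality holds because $M_0\succeq0$ and the other $M_j$ are skew. For the second there are three cases.

- For $j=0$, use $G\preceq2D_1\preceq2P_1$.
- For $1\le j<J$, use $P_{j+1}\preceq8P_j$, Lemma 2, and $Q_{j-1}\preceq2D_j\preceq2P_j$.
- For $j=J$, use the hypothesis on $M_J$.

Start from $x=0$ and iterate $x\leftarrow x+\hat s/121$, where $\hat s$ is a $\frac1{44}$-solution of $Ps=c-B_jx$. Let $e=B_j^{-1}c-x$. By (6), we have $\|s\|_P\le11\|e\|_P$ and $e^\top Ps\ge\|e\|_P^2$. Hence

$$
\|e-\hat s/121\|_P\le\Big(\sqrt{1-\tfrac1{121}}+\tfrac1{484}\Big)\|e\|_P\le\big(1-\tfrac1{484}\big)\|e\|_P .
$$

The symmetric part of $B_j$ lies between $P$ and $11P$, so $O(\log(1/\delta))$ iterations suffice. ∎

### A.2 Comparison of Norms

**Fact 1.** *We have $(4n)^{-2}\,\Phi^\top\Phi\preceq G\preceq2\,\Phi^\top\Phi$. If $\rho<1$, then also $G\succeq\frac{1-\gamma}{1-\rho}\Phi^\top\Phi$.*

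*Proof.* By (4), $A=\Phi^\top\Phi-(\gamma-\rho)\sum_t\phi_t\psi_{t+1}^\top$. If $\rho=1$, then $\gamma=1$ and $A=\Phi^\top\Phi$.

If $\rho<1$, Young's convolution inequality gives $\sum_t(x^\top\psi_{t+1})^2\le(1-\rho)^{-2}\|\Phi x\|^2$. Therefore

$$\big|x^\top Gx-\|\Phi x\|^2\big|\le\frac{\gamma-\rho}{1-\rho}\|\Phi x\|^2.$$

This proves the upper bound and the last claim. It also proves the first lower bound when $\gamma\le1/2$.

When $\gamma>1/2$, equation (5) gives $G\succeq\frac14\sum_t(\psi_t-\psi_{t+1})^{\otimes2}$. Telescoping to the end of the episode yields $|x^\top\psi_t|\le2\sqrt n\|x\|_G$. Hence $|x^\top\phi_t|\le4\sqrt n\|x\|_G$, and $\|\Phi x\|\le4n\|x\|_G$. ∎

### A.3 Results for Symmetric Matrices

We use the following published results. Each holds with probability at least $1-\zeta$.

**Fact 2** (sparse subspace embedding [11]). *For a fixed $Y\in\mathbb R^{q\times d}$, a random matrix $\Pi$ with $O(d\log(d/\zeta))$ rows and $O(\log(d/\zeta))$ nonzeros per column can be drawn so that $\frac12Y^\top Y\preceq(\Pi Y)^\top\Pi Y\preceq\frac32Y^\top Y$.*

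**Fact 3** (accelerated ridge regression; [3] with nonuniform sampling). *For $Z\in\mathbb R^{q\times d}$, $\nu>0$ and $\delta\in(0,1)$, a $\delta$-solution of $(Z^\top Z+\nu I)x=c$ can be computed with*

$$O\Big(\big(1+q+\sqrt{q\|Z\|_F^2/\nu}\,\big)\log\frac1{\delta\zeta}\Big)$$

*vector operations of cost $O(d)$.*

**Fact 4** (leverage score sampling [32, 13]). *Let $Z$ have rows $\xi_i^\top$, let $E=Z^\top Z+\nu I$, and let $\hat\tau_i\ge\tau_i:=\xi_i^\top E^{-1}\xi_i$. Keep row $i$ independently with probability $\pi_i=\min\{1,C\hat\tau_i\log(d/\zeta)\}$, where $C$ is an absolute constant, and scale it by $\pi_i^{-1/2}$. The resulting matrix $\tilde Z$ satisfies $\frac12E\preceq\tilde Z^\top\tilde Z+\nu I\preceq\frac32E$.*

## Appendix B: Proof of Theorem 1

If $b=0$, every vector in the algorithm is zero. Otherwise, rescale so that $\|\theta^*\|_G=1$.

Let $S_j$ be the symmetric part of $B_j$. Thus $S_0=G+P_1$, and $S_j=P_j+P_{j+1}$ for $j\ge1$. Admissibility gives $S_j\preceq18\cdot2^jG$. For $1\le j\le J$, write $\|v\|_{(j)}=\|v\|_{P_j^{-1}}$.

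**The fixed point.** Define

$$
f_j=\sum_{l\ge j}M_l\theta^*,\qquad a_j^*=P_j\theta^*+f_j,\qquad w_j^*=P_j\theta^*-f_j .
$$

Then $a_0^*=b$ and $w_{J+1}^*=0$. Moreover,

$$B_j\theta^*=a_j^*+w_{j+1}^*,\qquad a_j^*+w_j^*=2P_j\theta^*.$$

A tilde will denote the deviation from the fixed point. We subtract $\theta^*$ from local solutions and $a_j^*$ from the arguments of level-$j$ calls. We subtract $w_j^*$ from $w_j$ and from the return values of level-$j$ calls. By the identities above, the deviations satisfy the same linear relations as the original vectors, with $\tilde a=0$ at level $0$.

**The energy.** We view the run as a sequence of two kinds of events.

- A *solve* at level $j$ consumes the argument $a$ (if $j\ge1$) and the stored vector $w_{j+1}$ (if $j<J$). It creates the return value $2P_j\hat x-a$ if $j\ge1$, or a recorded vector if $j=0$. If $j<J$, it also creates two copies of $a'$, one for each child call.
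- A *merge* consumes the return values of two sibling calls at some level $j$ and creates $w_j$, their average.

A vector is *live* from its creation until it is consumed. Initially $w_1,\dots,w_J$ are live. Each call at level $j<J$ recreates $w_{j+1}$ before the next call at that level starts, so every event consumes only live vectors. Let $\mathcal E$ be the total energy of the live vectors, assigned as follows.

| Live vector $v$ | Energy |
|---|---|
| Argument or return value of a call at level $j\ge1$ | $2^{-j}\lVert\tilde v\rVert_{(j)}^2$ |
| Stored vector $w_j$ | $2^{1-j}\lVert\tilde v\rVert_{(j)}^2$ |
| Recorded vector | $4\lVert\tilde v\rVert_G^2$ |

**Initial energy.** At the start,

$$\tilde w_j=-b-w_j^*=-P_j\theta^*-\sum_{l<j}M_l\theta^*.$$

Admissibility gives $\|P_j\theta^*\|_{(j)}\le\sqrt{6\cdot2^j}$. For any $y$, Lemma 2 and the Cauchy–Schwarz inequality give

$$
y^\top\sum_{l<j}M_l\theta^*\le\|y\|_G+\sum_{l=0}^{j-2}2^{l/2}\|y\|_{Q_l}\le\sqrt{j2^j}\,\|y\|_{D_j}\le\sqrt{j2^j}\,\|y\|_{P_j}.
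$$

Hence $\|\tilde w_j\|_{(j)}\le(\sqrt6+\sqrt j)\,2^{j/2}$. The initial energy therefore satisfies

$$
\mathcal E\le\sum_{j=1}^J2(\sqrt6+\sqrt j)^2\le25J^2. \tag{7}
$$

**Merges.** By convexity of the squared norm, a merge does not increase $\mathcal E$.

**Exact solves.** Let $x$ be the exact local solution, so that $B_j\tilde x=\tilde a+\tilde w_{j+1}$. Suppose first that $\hat x=x$. For any $P\succ0$,

$$\|2P\tilde x-v\|_{P^{-1}}^2-\|v\|_{P^{-1}}^2=4\tilde x^\top(P\tilde x-v).$$

Apply this identity to $(P_j,\tilde a)$ if $j\ge1$, and to $(P_{j+1},\tilde w_{j+1})$ if $j<J$. The two copies of $a'$ have total weight $2^{-j}$, the same as $w_{j+1}$. Apart from any recorded vector, the energy thus changes by

$$
2^{2-j}\,\tilde x^\top\big((P_j+P_{j+1})\tilde x-\tilde a-\tilde w_{j+1}\big)=-2^{2-j}\,\tilde x^\top M_j\tilde x .
$$

For $j\ge1$ this is zero, because $M_j$ is skew. For $j=0$ it equals $-4\|\tilde x\|_G^2$, which cancels the energy of the new recorded vector. An exact solve therefore preserves $\mathcal E$.

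We also need a bound on $\tilde x$. The consumed vectors have total energy at most $\mathcal E$, so the Cauchy–Schwarz inequality gives

$$
\|\tilde x\|_{S_j}^2=\tilde x^\top(\tilde a+\tilde w_{j+1})\le\|\tilde x\|_{S_j}\sqrt{2^j\mathcal E}. \tag{8}
$$

**Inexact solves.** Replacing $x$ by $\hat x=x+e$ perturbs the return value by $2P_je$, each copy of $a'$ by $2P_{j+1}e$, and a recorded vector by $e$. These perturbations have total energy $2^{2-j}\|e\|_{S_j}^2$. Since $\sqrt{\mathcal E}$ is a Euclidean norm of the list of live deviations, it increases by at most

$$
2^{1-j/2}\|e\|_{S_j}\le2^{1-j/2}\,\delta\,\big(\|\theta^*\|_{S_j}+\|\tilde x\|_{S_j}\big)\le2\delta\big(5+\sqrt{\mathcal E}\big).
$$

The last step uses $S_j\preceq18\cdot2^jG$ and (8). Each solve thus multiplies $5+\sqrt{\mathcal E}$ by at most $1+2\delta$.

**The output.** There are $2^jT$ calls at level $j$, and fewer than $2^{J+1}T$ in total. By the choice of $\delta$, the total growth factor is at most $e^{1/2}<2$. Together with (7), this gives $\sqrt{\mathcal E}\le2(5+5J)\le20J$ at the end of the run.

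The recorded vectors $\hat x_1,\dots,\hat x_T$ are still live at that point. Hence

$$
\Big\|\frac1T\sum_{t=1}^T\hat x_t-\theta^*\Big\|_G^2\le\frac1T\sum_{t=1}^T\|\hat x_t-\theta^*\|_G^2\le\frac{\mathcal E}{4T}\le\frac{400J^2}{4T}=\frac14 . \qquad\blacksquare
$$

## Appendix C: Proof of Theorem 2

We prove both bounds together. For the general bound, set $s=nd$ and $h=d^{\omega-2}$. For the bound with $\lambda=0$, set $s=n+\mathrm{nnz}(\Phi)$ and $h=d^{(\omega-1)/2}$.

When $\lambda=0$ we have $\psi_t=\phi_t$. In both cases, therefore, the matrix $Y$ and the polygons of Section 4 have total size $O(s)$ and can be built in time $O(s)$. Let $J$ be the least positive integer with $2^J\ge h$. Then $2^J\le2h$ and $J=O(\log(2d))$.

**Preconditioners.** Apply Fact 2 to $Y$, and let $P=2(\Pi Y)^\top\Pi Y$. With probability at least $1-\zeta$, we have $G\preceq P\preceq3G$. Computing $P$ and $P^{-1}$ takes time $O((s+d^\omega)\log(d/\zeta))$. By (3), the matrices $P_j=2^jP$ are admissible. The rest of the algorithm is deterministic.

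**The last level.** We claim that $N_{J-1}$ can be formed in time $O(s+d^\omega)$. By blocking, a sum of $q$ outer products takes time $O((1+q/d)\,d^\omega)$.

In the general case, $p^{(J-1)}$ has $O(n/h)$ vertices. The time is then $O(d^\omega+nd^{\omega-1}/h)=O(d^\omega+nd)$.

In the sparse case, $p^{(J-1)}$ has size $O(s/h)$. Call an edge *light* if one of its endpoints has at most $h$ nonzeros. The wedge products of the light edges can be added entry by entry in total time $O(h\cdot s/h)=O(s)$. There are $O(s/h^2)$ other edges, and their sum takes time $O(d^\omega+sd^{\omega-1}/h^2)=O(d^\omega+s)$.

This proves the claim. We invert $B_J=N_{J-1}+2^JP$ once, in time $O(d^\omega)$. Each call at level $J$ then costs $O(d^2)$.

**The other levels.** For $j<J$, a product with $B_j$ costs $O(2^{-j}s+d^2)$ by Lemmas 1 and 2. Since $\log(1/\delta)=O(J)$, Lemma 3 shows that a call at level $j$ costs $O(J(2^{-j}s+d^2))$, excluding its children.

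**Total cost.** By Theorem 1, one run of RAS costs

$$
\sum_{j=0}^JO\big(J^2\,2^j\cdot J\,(2^{-j}s+d^2)\big)=O\big(J^4(s+hd^2)\big).
$$

Each residual costs $O(s)$, and there are $\lceil\log_2(1/\epsilon)\rceil$ rounds of refinement. Finally, $hd^2$ equals $d^\omega$ in the general case and $d^{(\omega+3)/2}\ge d^\omega$ in the sparse case. ∎

**Proof of Corollary 1.** Since $A'$ is invertible, $\Delta:=|1-v^\top y|$ is positive. Let $x=A^{-1}b$ and $\alpha=v^\top\theta'$. Then $\theta'=x+\alpha y$ and $|\alpha|\|y\|_G\le\beta\|\theta'\|_G$.

Let $\hat x$ and $\hat y$ be the approximate solutions. We have $|v^\top(\hat y-y)|\le\beta\epsilon/\chi\le\Delta/2$, so $|1-v^\top\hat y|\ge\Delta/2$. Output

$$\hat\theta=\hat x+\hat\alpha\hat y,\qquad \hat\alpha=\frac{v^\top\hat x}{1-v^\top\hat y}=v^\top\hat\theta .$$

The vector $e=(\hat x-x)+\alpha(\hat y-y)$ satisfies $\|e\|_G\le(\epsilon/\chi)(1+2\beta)\|\theta'\|_G$. Moreover, $\hat\theta-\theta'=e+(\hat\alpha-\alpha)\hat y$. Applying $v^\top$ to this identity gives $\hat\alpha-\alpha=v^\top e/(1-v^\top\hat y)$. Since $\|\hat y\|_G\le2\|y\|_G$,

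$$\|\hat\theta-\theta'\|_G\le(1+4\beta/\Delta)\|e\|_G\le\epsilon\|\theta'\|_G. \qquad\blacksquare$$

## Appendix D: Proof of Theorem 3

We first need preconditioners that are cheap to apply. The following lemma is a ridge version of the sampling scheme of Agarwal et al. [2], with leverage scores estimated as in [32]. We include a proof for completeness. In this lemma, $\tilde O$ hides powers of $\log(qd(1+k)/\zeta)$.

**Lemma 4.** *Let $Z\in\mathbb R^{q\times d}$, $\nu>0$, $E=Z^\top Z+\nu I$ and $k=\|Z\|_F^2/\nu$. With probability at least $1-\zeta$, one can construct in time $\tilde O(d(q+\sqrt{dk}))$ an implicit matrix $\tilde E$ with $\frac12E\preceq\tilde E\preceq\frac32E$. A product with $\tilde E$ takes time $\tilde O(d(1+\sqrt{dk}))$. A $\delta$-solution of a system in $\tilde E$ takes that time multiplied by $\log(2/\delta)$, and succeeds with probability at least $1-\zeta$.*

*Proof.* Suppose first that the scores $\tau_i$ of Fact 4 are known up to a constant factor. Their sum is $\mathrm{tr}(Z^\top ZE^{-1})\le\min\{d,k\}$. Fact 4 and a Chernoff bound then give $\tilde E=\tilde Z^\top\tilde Z+\nu I$, where $\tilde Z$ has $q'=\tilde O(1+\min\{d,k\})$ rows.

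We have $\tilde Z^\top\tilde Z\preceq\frac32Z^\top Z+\frac\nu2I$. Taking the trace over the row space of $\tilde Z$ gives $\|\tilde Z\|_F^2/\nu\le\frac32k+\frac12q'$. Therefore

$$q'+\sqrt{q'\|\tilde Z\|_F^2/\nu}=\tilde O(1+\sqrt{dk}),$$

and the stated costs of products and solves follow from Fact 3.

To obtain the scores, we treat the ridge values $\nu'=2^i\nu$ in decreasing order. We start from the least $i\ge0$ with $\nu'\ge\|Z\|_F^2$, where the empty sample already has the required property. There are $O(\log(2+k))$ stages.

Suppose that we have a sample $\tilde Z$ for the value $2\nu'$. Stack $\tilde Z$ on $\sqrt{2\nu'}I$ to form $V$, and let $F=V^\top V$. Then

$$\tfrac12(Z^\top Z+\nu'I)\preceq F\preceq3(Z^\top Z+\nu'I).$$

It therefore suffices to estimate $\xi_i^\top F^{-1}\xi_i=\|VF^{-1}\xi_i\|^2$ for every row $\xi_i$ of $Z$.

Draw $\tilde O(1)$ independent random sign vectors $g$, and let $x_g=F^{-1}V^\top g$. Then $\xi_i^\top x_g=g^\top VF^{-1}\xi_i$. By the Johnson–Lindenstrauss lemma [1], the root mean square of these numbers over $g$ is within a factor $1\pm\frac14$ of $\|VF^{-1}\xi_i\|$, simultaneously for all $i$.

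Since $\|x_g\|_F\le\|g\|$ (here $\|\cdot\|_F$ is the norm defined by the matrix $F$), a $\frac1{4\|g\|}$-solution $\hat x_g$ satisfies

$$|\xi_i^\top(\hat x_g-x_g)|\le\tfrac14\big(\xi_i^\top F^{-1}\xi_i\big)^{1/2}.$$

The approximate solutions thus still give constant-factor estimates. Each stage uses $\tilde O(1)$ solves in $F$ and $\tilde O(1)$ products with $Z$, for a cost of $\tilde O(d(q+\sqrt{dk}))$. A union bound over the stages completes the proof. ∎

We now prove the theorem. Let $J$ be the least positive integer with $4^J\ge2\kappa$. Since $\kappa\ge1/2$, we have $2^J=O(\sqrt\kappa)$.

**Trace bounds.** We have $\|\psi_t\|\le1/(1-\rho)$ and $\sigma^2\le(1-\rho)/2$. Every vertex therefore has squared norm at most $R^2:=\frac1{2(1-\rho)}$. As $m\le4n$, it follows that $mR^2\le2\kappa\mu$.

The polygon $p^{(l)}$ either has $m/2^l$ vertices or satisfies $N_l=Q_l=0$. Using $\|u\wedge v\|\le\|u\|\|v\|$, we obtain

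$$
\mathrm{tr}\,Q_l\le8\kappa\mu\,2^{-l},\qquad\|N_l\|\le2\kappa\mu\,2^{-l}. \tag{9}
$$

Fact 1 gives $\mathrm{tr}\,G\le2n\le2\kappa\mu$. Hence

$$
k_j:=\frac{\mathrm{tr}\,D_j}{2^j\mu}\le\frac{(2+8j)\kappa}{4^j}. \tag{10}
$$

**Preconditioners.** By Lemma 1 and Definition 3, $D_j=Z_j^\top Z_j$ for an explicit matrix $Z_j$ with $O(n)$ rows. Apply Lemma 4 to $E_j=D_j+2^j\mu I$, and set $P_j=2\tilde E_j$. Then $E_j\preceq P_j\preceq3E_j$. Building all $J$ preconditioners takes time $\tilde O(d(n+\sqrt{d\kappa}))$.

We check admissibility. By (3) and $\mu I\preceq G$, we have $D_j\preceq P_j\preceq6\cdot2^jG$. By Lemma 2 and $Q_{j-1}\preceq2D_j$,

$$D_{j+1}=\tfrac12D_j+\tfrac12Q_j\preceq\tfrac12D_j+Q_{j-1}\preceq\tfrac52D_j.$$

Thus $E_{j+1}\preceq\frac52E_j$, and $P_{j+1}\preceq\frac{15}2P_j\preceq8P_j$.

**The last level.** By (9) and the choice of $J$,

$$\|M_J\|\le4\kappa\mu\,2^{-J}\le2\cdot2^J\mu .$$

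Since $P_J\succeq2^J\mu I$, the hypothesis of Lemma 3 holds at level $J$ as well.

**Total cost.** A product with $M_j$ costs $O(d(1+2^{-j}n))$. By Lemmas 3 and 4 and inequality (10), a call at level $j$, excluding its children, costs

$$\tilde O\Big(d\big(1+2^{-j}n+2^{-j}\sqrt{d\kappa}\big)\Big).$$

By Theorem 1, one run of RAS therefore costs

$$
\sum_{j=0}^J\tilde O\Big(J^2d\big(2^j+n+\sqrt{d\kappa}\big)\Big)=\tilde O\Big(d\big(n+\sqrt{d\kappa}\big)\Big).
$$

Iterative refinement repeats this $\lceil\log_2(1/\epsilon)\rceil$ times. In total there are $\tilde O(\sqrt\kappa\log(1/\epsilon))$ randomized solves and constructions, each using fresh randomness. Dividing the failure probability $\zeta$ among them changes only the logarithmic factors. ∎
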